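# Nonparametric Confidence Regions for Robust Simulation with Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust simulation bounds a performance measure by its worst value over a set of input distributions. The set is described by a band constraint and divergence constraints on a likelihood ratio. Hu and Hong left open how to make it a confidence region for a continuous input without a parametric model, and which divergence to use. In this paper we answer both questions for inputs with a log-concave density in any fixed dimension $k$. From $n$ observations, and with no tuning parameter, we construct a nominal distribution, a band and divergence radii with finite-sample coverage. The band exceeds one by $O((\log n/n)^{2/(k+4)})$, which is the optimal order. The radii are minimax optimal up to logarithmic factors for every divergence whose generator is comparable to a power of $|t-1|$ on $[0,2]$. For piecewise log-linear densities with a fixed number of pieces, the Kullback-Leibler and $\chi^2$ radii are automatically of order $1/n$ up to logarithms. For $k\ge3$, we show that a Kullback-Leibler or $\chi^2$ ball alone gives probability intervals that are, in the worst case, polynomially longer than those of the band.

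## 1 Introduction

A simulation model turns a random input $\xi\in\Re^k$ into an output $H(\xi)$. Decisions rest on an expectation, a probability or a value-at-risk (VaR) of this output. These depend on the input distribution $P_*$, which is usually known only through a sample $\xi_1,\dots,\xi_n$.

The robust simulation (RS) approach of Hu and Hong (2015) surrounds a nominal distribution $P_0$ by an ambiguity set. The set restricts the likelihood ratio (LR) $dP/dP_0$ by a band and by $\phi$-divergences, and worst-case values are computed from runs under $P_0$. If the set is a confidence region for $P_*$, the resulting bounds hold simultaneously for all outputs and all VaR levels.

Asymptotic confidence regions of this form are known for finite supports (Ben-Tal et al. 2013) and for parametric families (Hu and Hong 2015). Hu and Hong list the nonparametric case and the selection of $\phi$ as open problems. Later work has largely changed the set or the guarantee. Divergence balls around the empirical distribution give asymptotically valid intervals for given outputs, but contain no continuous distribution (Lam 2019, Duchi et al. 2021). Bertsimas et al. (2018) use goodness-of-fit regions, and Chen et al. (2022) use density bands that need quantitative prior information.

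The difficulty is that $P_0$ must dominate $P_*$ everywhere, including where there are no observations. We show that a unimodality assumption does not make this possible, but log-concavity does. Log-concavity requires no knowledge of the support, scale or smoothness. We build two envelopes around the density and normalize the upper one to obtain $P_0$. We then determine the worst-case size of the ambiguity set and show that it adapts to simple densities. At every interior point of the support of every log-concave density, the relative width of the envelopes is within a factor $O(\sqrt{\log n})$ of the best possible.

The closest statistical work is of two kinds. The first concerns point estimation of log-concave densities. Up to logarithms, the minimax rates in the Hellinger and variation distances are known (Kim and Samworth 2016, Kur et al. 2019), and our exponents for these two distances agree with them. Nearly parametric adaptation of the maximum likelihood estimator is known for $k\le3$ (Kim et al. 2018, Feng et al. 2021). That estimator cannot serve as $P_0$, because it vanishes outside the convex hull of the data.

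The second concerns confidence bands under shape constraints. See Hengartner and Stark (1995), Dümbgen (2003), and Datta et al. (2024) for multivariate regression. Walther et al. (2022) give finite-sample bands for a univariate log-concave density. Our pointwise benchmark follows the viewpoint of Cai et al. (2013). To our knowledge, the multivariate envelopes, the optimal band, and the optimal and adaptive regions for unbounded divergences are new.

Our results have limitations. The constants depend on $k$ and are conservative, and the worst-case rates are necessarily slow when $k$ is large. Coverage is at least the stated level, rather than equal to it. We do not analyze the cost of computing the envelopes.

Section 2 formulates the problem. Section 3 gives the construction, and Section 4 studies its size. Section 5 treats performance measures and the selection of constraints. Section 6 gives illustrations and Section 7 concludes. The proofs are in the Appendix.

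## 2 Problem Formulation

Let $\phi:[0,\infty)\to[0,\infty]$ be convex, finite on $(0,\infty)$, and zero at $1$. We consider the ambiguity set

$$\mathbb P(P_0,b,\eta)=\left\{P\ll P_0:\ L=dP/dP_0\le b,\ \ \mathrm E_{P_0}[\phi(L)]\le\eta\right\}.\tag{1}$$

Setting $b=\infty$ or $\eta=\infty$ removes the corresponding constraint. A *procedure* maps an i.i.d. sample from $P_*$ to a triple $(P_0,b,\eta)$, and it *covers* when (1) contains $P_*$.

We say that $\phi$ has *order* $\theta\ge1$ if, for some positive constants,

$$c_\phi|t-1|^\theta\le\phi(t)\le C_\phi|t-1|^\theta,\qquad 0\le t\le2 .$$

The Kullback-Leibler (KL), $\chi^2$ and Hellinger divergences have order 2, as do the Cressie-Read divergences with positive parameter. The variation distance has order 1, and the $\chi$-distance $|t-1|^\theta$ has order $\theta$. The remaining divergences in Table 1 of Hu and Hong (2015) have $\phi(0)=\infty$.

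The following proposition shows what cannot be achieved. Part (a) is in the spirit of Donoho (1988).

**Proposition 1.** *Let $k=1$ and fix $n$.*

*(a) Suppose that a procedure always reports $b<\infty$, or that it always reports $\eta<\infty$ and $\phi(t)/t\to\infty$. Then the infimum of its coverage probability over nonincreasing densities on $[0,\infty)$ is zero.*

*(b) Suppose that $\phi(0)=\infty$ and a procedure always reports $\eta<\infty$. Then its coverage probability is zero for the uniform distribution on some interval.*

From now on, $P_*$ has a density $f$ in the class $\mathcal F_k$ of upper semicontinuous log-concave densities on $\Re^k$. We write $V=-\log f$ and let $\mathcal D$ be the interior of the support. The volume of a set $A$ is $|A|$, and $P_n$ is the empirical distribution. The confidence level is $1-\alpha$. Unless stated otherwise, $c$, $C$ and $n_0$ are positive constants that depend only on $k$, $\alpha$ and $\phi$.

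## 3 Construction of Ambiguity Set

### 3.1 Local Averages

Let

$$\gamma=\frac{2(k+1)(k+6)\log(2n+1)+4\log(8/\alpha)}{n}.$$

Let $\Omega$ be the event that $|\sqrt{P_n(A)}-\sqrt{P_*(A)}|\le\sqrt\gamma$ whenever $A$ is the intersection of an ellipsoid with at most two half-spaces. Ellipsoids are closed and have positive volume. A *half* of an ellipsoid is its intersection with a half-space whose boundary contains the center.

For $x,q\in\Re^k$, and $A$ an ellipsoid or a half of one, define the tilted average

$$m(x,A,q)=\frac1{|A|}\int_Ae^{q\cdot(y-x)}f(y)\,dy$$

and its confidence limits

$$m^\pm(x,A,q)=\frac1{|A|}\left[\frac1n\sum_{i:\,\xi_i\in A}e^{q\cdot(\xi_i-x)}\pm\left(2\sqrt{\gamma P_n(A)}+\gamma\right)\max_{y\in A}e^{q\cdot(y-x)}\right].$$

### 3.2 The Envelope Procedure

The procedure rests on two properties of a log-concave function. On some half of an ellipsoid, the function is at most its value at the center. Also, a large value at $x$ forces large values between $x$ and any region where the function is bounded below. The second property is also used by Walther et al. (2022).

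**Envelope Procedure**

**Step 1.** Let $E$ range over the ellipsoids centered at $x$, and set
$$\underline f(x)=\sup_{E,\,q}\ \inf_{A\text{ a half of }E}\ \max\{m^-(x,A,q),0\}.$$

**Step 2.** Let $E$ range over all ellipsoids, let $0<t<1$, and write $E_t=x+t(E-x)$. With a zero denominator giving $+\infty$, set
$$\overline f(x)=\inf_{E,\,q,\,t}\left[\frac{m^+(x,E_t,q)}{\left(\inf_{y\in E}e^{q\cdot(y-x)}\underline f(y)\right)^t}\right]^{1/(1-t)}.$$

**Step 3.** Set $b=\int\overline f$, let $P_0$ have density $\overline f/b$, and set
$$\eta_\phi=\mathrm E_{P_0}\left[\max\left\{\phi\left(b\underline f/\overline f\right),\ \phi(b)\right\}\right].$$

**Output:** $\mathbb P(P_0,b,\eta_\phi)$. If $b\notin[1,\infty)$ or the envelopes cross, output the set of all distributions.

The procedure is affine equivariant, and $P_0$ and $b$ do not depend on $\phi$. The envelopes are definable over the real exponential field, so they are jointly Borel in $x$ and the data (Wilkie 1996).

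**Theorem 1.** *For every $n$ and every $f\in\mathcal F_k$, $\Pr\{\Omega\}\ge1-\alpha$. On $\Omega$, we have $\underline f\le f\le\overline f$ on all of $\Re^k$, and the procedure covers for all $\phi$ simultaneously.*

## 4 Size of Ambiguity Set

### 4.1 Worst-Case Size

Define
$$r_\theta(t)=\max\left\{t^{2\theta/(k+4)},\ t^{2/(k+1)}\right\},\qquad\theta_k=\frac{k+4}{k+1}.$$
The two terms coincide when $\theta=\theta_k$.

**Theorem 2.** *Let $\phi$ have order $\theta$ and let $n\ge n_0$. For every $f\in\mathcal F_k$, on $\Omega$,*
$$b-1\le C\left(\frac{\log n}n\right)^{2/(k+4)},\qquad \eta_\phi\le C\,r_\theta\!\left(\frac{\log n}n\right).$$
*When $\theta=\theta_k$, the second bound has an additional factor $\log n$.*

The proof measures how much probability lies in a neighborhood on which $V$ is nearly affine. For $x\in\mathcal D$ and $0<\delta\le2$, let

$$M_\delta(x)=\{y:\ V(x\pm y)\le V(x)+1,\ \ V(x+y)+V(x-y)-2V(x)\le\delta\}.$$

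This is a symmetric convex body, and it is a functional version of a Macbeath region. Set $\mu_\delta(x)=f(x)|M_\delta(x)|$ on $\mathcal D$, and $\mu_\delta=0$ elsewhere. For small $\delta$, the envelopes have relative error $O(\delta)$ wherever $\delta^2\mu_\delta\ge\gamma$. The next inequality shows that this holds at most points.

**Proposition 2.** *For all $f\in\mathcal F_k$, $0<\delta\le2$ and $v>0$,*
$$P_*\{\mu_\delta\le v\}\le C\left(v^2/\delta^k\right)^{1/(k+1)}.$$

For uniform densities and $\delta=2$, this is the classical bound on the wet part of a convex body (see Bárány and Larman 1988). Our proof uses the gradient of the logarithmic Laplace transform as a change of variables, a device taken from Klartag (2006).

The rates in Theorem 2 are optimal. For the band, even the logarithm is necessary.

**Theorem 3.** *Let $\phi$ have order $\theta$ and let $n\ge n_0$. Every procedure satisfies*
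$$\inf_{f\in\mathcal F_k}\Pr\left\{\text{it covers and }\eta\le c\,r_\theta(1/n)\right\}\le\tfrac23,$$
$$\inf_{f\in\mathcal F_k}\Pr\left\{\text{it covers and }b-1\le c(\log n/n)^{2/(k+4)}\right\}\le\tfrac12.$$

### 4.2 Adaptation

Over smoothness classes, confidence balls can adapt only to a limited extent (Robins and van der Vaart 2006). Under log-concavity the reported radius can be nearly parametric, while coverage still holds over all of $\mathcal F_k$.

**Theorem 4.** *Let $f\in\mathcal F_k$, let $\phi$ have order 2, and let $n\ge n_0$. The following hold on $\Omega$.*

*(a) Suppose that the support of $f$ is a union of $N$ polyhedra, each an intersection of at most $2k$ half-spaces, and that $V$ is affine on each. Then*
$$b-1\le C\sqrt{\frac{N(\log n)^{2k+1}}n},\qquad\eta_\phi\le\frac{CN(\log n)^{2k+2}}n.$$

*(b) If $V$ is twice continuously differentiable on $\Re^k$ with bounded Hessian, then $\eta_\phi\le C_f(\log n/n)^{4/(k+4)}$, where $C_f$ may also depend on $f$.*

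The envelopes are in fact nearly optimal for each individual density. Call $1-l/u$ the *relative width* of an interval $[l,u]\subset[0,\infty]$.

**Theorem 5.** *For every $n\ge2$, $f\in\mathcal F_k$ and $x\in\mathcal D$, there is a number $\omega=\omega_n(f,x)$ with the following properties.*

*(a) On $\Omega$, the relative width of $[\underline f(x),\overline f(x)]$ is at most $C\omega\sqrt{\log n}$.*

*(b) Consider any confidence interval for the density at $x$ that has coverage at least $3/4$ throughout $\mathcal F_k$. Under $f$, its relative width is at least $c\,\omega$ with probability at least $1/4$.*

## 5 Performance Measures and Selection of Constraints

Define the *diameter* of an ambiguity set as the greatest length of its robust probability intervals, that is, the supremum of $P(A)-P'(A)$ over events $A$ and members $P,P'$.

**Corollary 1.** *Let $f\in\mathcal F_k$ and $n\ge n_0$. On $\Omega$, the set $\mathbb P(P_0,b,\infty)$ has diameter at most $b-1$. Moreover, simultaneously for all measurable $H$ and all $\beta\in(0,1)$,*
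$$\mathrm{VaR}_{1-\beta,P_*}(H)\le\mathrm{VaR}_{1-\beta/b,P_0}(H).$$
*If $\beta>b-1$, the right side is at most $\mathrm{VaR}_{1-\beta+(b-1),P_*}(H)$.*

Thus one nominal quantile gives a valid upper confidence bound at every level, including levels $\beta$ far below $1/n$.

**Corollary 2.** *Let $\phi$ have order $\theta$ and let $n\ge n_0$. Consider any procedure that reports a nominal distribution with a density and takes $b=\infty$. Then*
$$\inf_{f\in\mathcal F_k}\Pr\left\{\text{it covers and its diameter is at most }c\,n^{-2/(\theta(k+1))}\right\}\le\tfrac23.$$

When $\theta>\theta_k$, this rate is polynomially slower than that of the band. For $k\ge3$ this applies to the KL, $\chi^2$ and Hellinger divergences, whose worst-case diameter is at least of order $n^{-1/(k+1)}$.

The variation distance attains the rate of the band. However, a variation ball can move a fixed amount of probability arbitrarily far into the tail. For an output unbounded under $P_0$, its worst-case VaR is therefore infinite at small $\beta$. These results favor including the band whichever divergence is used.

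## 6 Illustrations

Table 1 summarizes Theorems 2 and 3 and Proposition 1.

**Table 1: Optimal Worst-Case Sizes over $\mathcal F_k$, up to Logarithmic Factors**

| Constraint | $k=1$ | $k\ge2$ |
|---|---|---|
| Band ($b-1$) | $n^{-2/5}$ | $n^{-2/(k+4)}$ |
| Variation distance | $n^{-2/5}$ | $n^{-2/(k+4)}$ |
| KL, $\chi^2$, Hellinger | $n^{-4/5}$ | $n^{-2/(k+1)}$ |
| Burg, J, Neyman $\chi^2$ | no finite radius | no finite radius |

**Example 6.1.** Suppose that $\xi$ consists of $k$ independent exponential service times. Theorem 4(a) applies with $N=1$. The procedure reports a KL radius of order $1/n$ up to logarithms, without being told that the components are independent or exponential.

**Example 6.2.** For normal asset returns, Theorem 4(b) applies. LR constraints are unchanged by a one-to-one transformation of the input. Taking logarithms therefore extends the results to lognormal prices and to independent Pareto losses.

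## 7 Conclusions

For log-concave inputs, LR-constrained ambiguity sets can be made finite-sample confidence regions without a parametric model. One nominal distribution gives a band of optimal order and nearly optimal radii for all divergences that have an order. Sharper constants and efficient computation of the envelopes are needed for routine use. It would also be useful to extend the construction to heavy-tailed shape classes.

## A Appendix

We use the following standard facts.

**(F1)** A log-concave density $g$ with mean zero and identity covariance satisfies $c\,\mathbf 1_{\{|x|\le c\}}\le g(x)\le Ce^{-c|x|}$ (Lovász and Vempala 2007, Kim and Samworth 2016).

**(F2)** Consider a density that is supported on a convex body $K$ and positive in its interior. The mean of its tilt by $e^{p\cdot y}$, as a function of $p$, is a diffeomorphism from $\Re^k$ onto the interior of $K$. The Jacobian matrix is the covariance of the tilt (Brown 1986, Chapters 2 and 3).

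**(F3)** Suppose that a class of sets picks out at most $S$ subsets from any $2n$ points. With probability at least $1-\alpha$, all its members satisfy
$$|P_n(A)-P_*(A)|\le2\sqrt{\max\{P_n(A),P_*(A)\}\,\frac{\log S+\log(8/\alpha)}{n}}.$$
This is the Vapnik-Chervonenkis relative deviation inequality (Boucheron et al. 2005, Theorem 5.1).

The quantities $\mu_\delta$, $b$, $\eta_\phi$ and the relative widths are affine invariant. In A.3 to A.5, A.7 and A.8 we therefore assume that $f$ has mean zero and identity covariance.

Write $u=V-\min V$, $M=M_2$ and $\mu=\mu_2$. By convexity, $|V(x+y)-V(x)|\le1$ for $y\in M(x)$. Also, $(\delta/\delta')M_{\delta'}\subset M_\delta\subset M_{\delta'}$ for $\delta\le\delta'$. By (F1),

$$ce^{-u}\le f\le Ce^{-u},\qquad|x|+\operatorname{diam}M(x)\le C(1+u(x)),\qquad\mu\le Ce^{-u}(1+u)^k,\qquad\mu(0)\ge c.\tag{2}$$

### A.1 Proof of Proposition 1

(a) Let $f_{t,j}=(1-t)\mathbf 1_{[0,1]}+(t/j)\mathbf 1_{[0,j]}$. This density gives $A_j=[j/2,j]$ probability at least $t/2$, while $P_0(A_j)\to0$ for every fixed $P_0$. By Jensen's inequality on $A_j$, any fixed set (1) of the stated kind excludes $f_{t,j}$ for all large $j$.

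A sample from $f_{t,j}$ can be coupled to agree with a uniform sample with probability at least $1-nt$. By dominated convergence, the upper limit of the coverage probability as $j\to\infty$ is at most $nt$. Now let $t\to0$.

(b) Covering the uniform distribution on $[0,s]$ requires $P_0$ to be equivalent to it. These events are disjoint for distinct $s\in[1,2]$. All the sampling distributions are dominated by one finite measure, so only countably many of the events have positive probability. □

### A.2 Proof of Theorem 1

The Vapnik-Chervonenkis dimension is at most $(k+1)(k+2)/2$ for ellipsoids and is $k+1$ for half-spaces. Thus (F3) applies with $S=(2n+1)^{(k+1)(k+6)/2}$, and it gives $\Pr\{\Omega\}\ge1-\alpha$.

Suppose that $\Omega$ holds, and let $A$ be an ellipsoid or a half of one. Each set $A'=\{y\in A:e^{q\cdot(y-x)}\ge s\}$ satisfies $|P_n(A')-P_*(A')|\le2\sqrt{\gamma P_n(A)}+\gamma$. Integrating over $s$ gives

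$$m^-\le m\le m^+,\qquad m^+-m^-\le\frac{4\sqrt{\gamma P_*(A)}+6\gamma}{|A|}\max_{y\in A}e^{q\cdot(y-x)}.\tag{3}$$

The function $F(y)=e^{q\cdot(y-x)}f(y)$ is log-concave. The convex set $\{F>f(x)\}$ omits $x$, so it lies on one side of a hyperplane through $x$. On the opposite half of an ellipsoid centered at $x$, we have $m\le f(x)$. Hence $\underline f\le f$.

For $y\in E$, we have $F(x+t(y-x))\ge f(x)^{1-t}F(y)^t$. Averaging gives $m(x,E_t,q)\ge f(x)^{1-t}(\inf_EF)^t$, so $f\le\overline f$.

Consequently $b\ge1$. If $b=\infty$, the output covers trivially. Otherwise the true LR $bf/\overline f$ lies between $b\underline f/\overline f$ and $b$, and convexity of $\phi$ completes the proof. □

### A.3 Proof of Proposition 2

**Lemma 1.** *Let $x\in\mathcal D$, $0<\delta\le2$, and $K=\{V\le\lambda\}$ with $V(x)<\lambda\le V(x)+2$. There is a unique $p$ such that the density $\rho(y)\propto e^{(p\cdot y-V(y))/\delta}\mathbf 1_K(y)$ has mean $x$. If $\Sigma$ is its covariance, then*
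$$\{y:|\Sigma^{-1/2}y|\le c\}\subset M_\delta(x),\qquad\rho(x+y)\le C\rho(x)e^{-c|\Sigma^{-1/2}y|}.$$

*Proof.* Existence and uniqueness follow from (F2), and the last bound follows from (F1). By (F1) again, $\rho(x\pm y)\ge c\rho(x)$ when $|\Sigma^{-1/2}y|\le c$. For such $y$, we have $x\pm y\in K$, so $V(x\pm y)\le V(x)+2$. Moreover,
$$V(x+y)+V(x-y)-2V(x)=\delta\log\frac{\rho(x)^2}{\rho(x+y)\rho(x-y)}\le C\delta.$$
By convexity, shrinking $y$ by a constant factor puts it in $M_\delta(x)$. □

We now prove the proposition. Put $\tau=(v^2/\delta^k)^{1/(k+1)}$. For integers $j\ge0$, let
$$K_j=\{u\le j+2\},\qquad B_j=\{x\in\mathcal D:\ j\le u(x)<j+1,\ \mu_\delta(x)\le v\}.$$

Apply Lemma 1 with $K=K_j$ at $x\in B_j$. The bound $\rho\le C\rho(x)$ gives $p\cdot(y-x)\le C$ for all $y\in K_j$. Thus $|p|\le C/h$ if $x$ is at distance at least $h$ from $\partial K_j$.

The Jacobian determinant of the map $p\mapsto x$ is
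$$\delta^{-k}\det\Sigma\le C\delta^{-k}|M_\delta(x)|^2\le Ce^{2j}\tau^{k+1}.$$
Changing variables therefore yields

$$\left|\{x\in B_j:\operatorname{dist}(x,\partial K_j)\ge h\}\right|\le Ce^{2j}\tau^{k+1}h^{-k}.\tag{4}$$

The convex body $K_j$ lies in a ball of radius $C(1+j)$. Its points within distance $h$ of the boundary thus have volume at most $C(1+j)^{k-1}h$. Take $h=\tau e^{2j/(k+1)}$ and use $f\le Ce^{-j}$ on $B_j$ to obtain

$$P_*(B_j)\le C\tau(1+j)^{k-1}e^{-j(k-1)/(k+1)}.\tag{5}$$

For $k\ge2$, summing over $j$ finishes the proof.

For $k=1$, treat the two sides of a mode separately. Let $l_j$ be the length of $\{j\le u<j+1\}$ on one side. Convexity makes $l_j$ nonincreasing, so $\pi_j=e^{-j}l_j$ satisfies $\pi_{j+1}\le\pi_j/e$. Let $J$ be the first index with $\pi_J\le\tau$. The layers $j\ge J$ have total probability at most $C\tau$.

For $1\le j\le J-2$, layer $j$ is at distance at least $l_{j+1}$ from $\partial K_j$. By (4), it contributes at most $C\tau^2/\pi_{j+1}$, and these bounds sum to at most $C\tau$. The remaining layers, $0$ and $J-1$, contribute at most $C\tau$ by (5). □

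### A.4 Accuracy of the Envelopes

**Lemma 2.** *There is $\delta_0=\delta_0(k)\in(0,1]$ such that the following holds on $\Omega$. If $\delta\le\delta_0$ and $\delta^2\mu_\delta(x)\ge\gamma$, then*
$$(1-C\delta)f(x)\le\underline f(x)\le\overline f(x)\le(1+C\delta)f(x),$$
*where $C\delta_0\le1/2$. Moreover, $\underline f\ge f(x)/4$ on $x+B/2$, for an ellipsoid $B\subset M_\delta(x)$ centered at the origin with $|B|\ge k^{-k/2}|M_\delta(x)|$.*

*Proof.* Let $B$ be the John ellipsoid of $M_\delta(x)$, and let $q$ be a subgradient of $V$ at $x$. For $y\in B$,
$$|q\cdot y|\le1,\qquad0\le V(x+y)-V(x)-q\cdot y\le\delta.$$

Let $A\subset x+B$ be an ellipsoid or a half of one, with $|A|\ge4^{-k}|B|$. Then $e^{-\delta}f(x)\le m(x,A,q)\le f(x)$. We also have $P_*(A)\le ef(x)|B|$ and $\gamma\le C\delta^2f(x)|B|$. Hence (3) gives $|m^\pm(x,A,q)-f(x)|\le C\delta f(x)$.

For $y\in B/2$, use the ellipsoid $x+y+B/2$ in Step 1. Since $m^-(x+y,A,q)=e^{-q\cdot y}m^-(x,A,q)$, we get
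$$e^{q\cdot y}\underline f(x+y)\ge(1-C\delta)f(x).$$
This gives both lower bounds when $\delta_0$ is small. In Step 2, take $E=x+B/2$ and $t=1/2$. Then $\overline f(x)\le f(x)(1+C\delta)^2/(1-C\delta)$, which gives the upper bound. □

The next lemma controls the upper envelope where data are scarce, including outside the support.

**Lemma 3.** *There is a constant $\kappa\ge\delta_0^{-2}(2/\delta_0)^k$ such that, for $n\ge n_0$, on $\Omega$,*
$$\int_{\{\mu\le\kappa\gamma\}}\overline f\le C\,P_*\{\mu\le C\gamma\}.$$

*Proof.* We compare the two sides along each ray from the origin. The constant $\kappa$ is fixed in Step 3, and $n_0$ is chosen afterwards.

*Step 1: locating a point on the ray.* For $y\in M(x)/2$, we have $|V(x+y)-V(x)|\le1/2$ and
$$M(x)/3\subset M(x+y)\subset2M(x).$$
For the first inclusion, note that $V(x+y\pm y')\le V(x+y)+3/2$ when $y'\in M(x)/2$, and rescale $y'$. For the second, write $x\pm y'/2$ as the midpoint of $x+y\pm y'$ and $x-y$. It follows that

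$$c\mu(x)\le\mu(x+y)\le C\mu(x),\qquad y\in M(x)/2.\tag{6}$$

Fix a ray and start at $z=0$. Let $d$ be the longest vector of $M(z)$ in the direction of the ray. Stop if the segment $[z,z+d/2]$ contains a point with $\mu\le\kappa\gamma$. Otherwise move to $z+d/2$ and repeat.

The walk terminates. Indeed, (2) shows that on $\{\mu>\kappa\gamma\}$ the point $z$ and the diameter of $M(z)$ are bounded, while $|M(z)|$ is bounded below. Since $M(z)$ is symmetric and convex, the step lengths are bounded below.

At the final point, $\mu(z)>\kappa\gamma$. By (6), $\mu\le C\kappa\gamma$ on $[z,z+d/2]$. All points of the ray with $\mu\le\kappa\gamma$ lie beyond $z$.

*Step 2: decay of $f$.* By maximality of $d$ and convexity, one choice of sign satisfies $V(z\pm rd)\ge V(z)+r$ for all $r>1$. We show that the minus sign is impossible.

Write $z=ad$. With the minus sign, either $a\le1$ or $a\le V(0)-V(z)\le C$. For $y\in M(0)$, convexity gives
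$$V\!\left(z+\frac y{1+a}\right)\le\frac{V(y)+aV(z+d)}{1+a}\le\frac{V(0)+1+a(V(z)+1)}{1+a}.$$
Taking $y=0$ shows that $V(z)\le V(0)+C$. Since also $V(0)\le V(z)+C$, the right side is at most $V(z)+C$, so $M(z)\supset cM(0)$. Thus $\mu(z)\ge c$, which contradicts $\mu(z)\le C\kappa\gamma$ for $n\ge n_0$.

So the plus sign holds. From $V(z+rd+y)\ge2V(z+rd/2)-V(z-y)$, we obtain

$$f(z+rd+y)\le e^{5-r}f(z),\qquad r\ge0,\ y\in M(z).\tag{7}$$

*Step 3: decay of $\overline f$.* Since $\mu_{\delta_0}\ge(\delta_0/2)^k\mu$, Lemma 2 applies at $z$ with $\delta=\delta_0$. It gives $\underline f\ge f(z)/4$ on $E=z+B/2$, where $|B|\ge c\kappa\gamma/f(z)$.

Let $x=z+sd$ with $s\ge0$, and let $1/2\le t<1$. Then $E_t=z+(1-t)sd+tB/2$. By the definition of $\Omega$ and (7),
$$m^+(x,E_t,0)\le\frac{2P_*(E_t)+8\gamma}{|E_t|}\le f(z)\left(2e^{5-(1-t)s}+C_1/\kappa\right),$$
where $C_1$ does not depend on $\kappa$. Fix $\kappa\ge20C_1$.

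For $s\ge18$, take $t=1-9/s$. The last bound is then at most $f(z)/(4e)$, and the definition of $\overline f$ gives $\overline f(x)\le f(z)e^{-s/9}/4$. For $s<18$, the choice $t=1/2$ gives $\overline f(x)\le Cf(z)$.

*Step 4: integration.* Write $\nu=d/|d|$. Step 3 gives
$$\int_{|z|}^\infty\overline f(r\nu)r^{k-1}dr\le Cf(z)|d|(|z|+|d|)^{k-1}\le C\int_{|z|}^{|z|+|d|/2}f(r\nu)r^{k-1}dr.$$
The last integral is over points with $\mu\le C\kappa\gamma$. We have thus proved the inequality of the lemma on each ray, and integration in polar coordinates completes the proof. □

### A.5 Proof of Theorem 2

Let $w=1-\underline f/\overline f$, with $w=0$ where $\overline f=0$. Put $I_\theta=\int\overline fw^\theta$ and $\delta_j=2^{-j}\delta_0$.

Where $\mu>\kappa\gamma$, the inequality $\delta_j^2\mu_{\delta_j}\ge\gamma$ holds for $j=0$ and fails for large $j$. If it first fails at $j$, then Lemma 2 with $\delta=\delta_{j-1}$ gives $w\le C\delta_j$ and $\overline f\le2f$. Lemma 3 handles the remaining points. Hence

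$$I_\theta\le C\sum_{j\ge0}\delta_j^\theta\,P_*\{\delta_j^2\mu_{\delta_j}\le C\gamma\}.\tag{8}$$

Let $\delta_*=\gamma^{2/(k+4)}$. By Proposition 2, the probability in (8) is at most $C\min\{1,(\delta_*/\delta_j)^{\theta_k}\}$. Summing gives
$$I_\theta\le C\delta_*^{\min\{\theta,\theta_k\}}=Cr_\theta(\gamma),$$
with an additional factor $\log n$ if $\theta=\theta_k$.

Since $\theta_k>1$, we get $b-1=\int(\overline f-f)\le I_1\le C\delta_*$. In particular, $b\le2$ for $n\ge n_0$.

Both $b$ and $b(1-w)$ lie in $[0,2]$ and are within $\max\{b-1,w\}$ of 1. By Hölder's inequality, $I_1^\theta\le b^{\theta-1}I_\theta$. Therefore

$$b-1\le I_1,\qquad\eta_\phi\le C\left(I_1^\theta+I_\theta\right)\le CI_\theta.\tag{9}$$

The theorem follows because $\gamma\le C\log n/n$. □

### A.6 Proof of Theorem 3

We use Assouad's method. Kim and Samworth (2016) use related perturbations near a sphere.

*The family of densities.* Let $0<s\le1/4$, $0<\delta\le1$ and $f_0(x)\propto\exp(-|x|^{1/s})$. On the shell $\big||x|-1\big|\le3s$, the density $f_0$ is bounded above and below by positive constants. On this shell, with $\nu=x/|x|$, the Hessian of $-\log f_0$ is comparable to $s^{-1}I+s^{-2}\nu\nu^{\mathrm T}$.

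A *cell* is an ellipsoid whose center $x_j$ satisfies $\big||x_j|-1\big|\le s$. Its radial semi-axis is $s\sqrt\delta$, and its other semi-axes are $\sqrt{s\delta}$. Its volume is $v\asymp\delta^{k/2}s^{(k+1)/2}$.

Within a cell, the radius differs from $|x_j|$ by at most $2s\sqrt\delta$, and the angle from $x_j$ is at most $2\sqrt{s\delta}$. Spacing the radii by $5s\sqrt\delta$ and the directions by $5\sqrt{s\delta}$ gives $R$ disjoint cells in the shell, with $Rv\asymp s$.

Parametrize a cell linearly by $z=(z_1,z')$ in the unit ball, with $z_1$ radial. The displacement $y$ corresponding to a vector $z$ satisfies, at every point of the cell,
$$|y|^2/s=\delta\left(sz_1^2+|z'|^2\right),\qquad\nu\cdot y/s=\sqrt\delta\left(\zeta z_1+O(|z'|)\right),\quad\tfrac12\le\zeta\le1.$$
In these coordinates, the Hessian of $-\log f_0$ therefore lies between $c\delta I$ and $C\delta I$, and its gradient is bounded.

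Fix a smooth odd function $\psi$, compactly supported in the open unit ball, with $\max\psi=1$. Let $\psi_j$ be its copy on cell $j$. For $\sigma\in\{-1,1\}^R$, set
$$f_\sigma=f_0+a\delta\sum_j\sigma_j\psi_j.$$
In cell coordinates, the Hessian of $\log(f_\sigma/f_0)$ is $O(a\delta)$. Thus $f_\sigma\in\mathcal F_k$ when $a$ is a small constant. Two densities that differ in one sign have KL divergence at most $Ca^2\delta^2v$. We give $\sigma$ the uniform prior.

Let $p_0$ be the density of the absolutely continuous part of the reported $P_0$.

*The radius.* Take either $(s,\delta)=(1/4,\,n^{-2/(k+4)})$ or $(s,\delta)=(n^{-2/(k+1)},\,1)$. In both cases $n\delta^2v\le C$. For small $a$, Pinsker's inequality shows that every estimator of $\sigma_j$ errs with probability at least $0.45$.

At a point $x$ with $\psi_j(x)\ge1/2$, estimate $\sigma_j$ by the sign of $p_0(x)-f_0(x)$. Let $Z$ be the fraction, by volume, of all such points at which the estimate is wrong. Then $\mathrm E[Z]\ge0.45$ and $Z\le1$, so $\Pr\{Z\ge0.1\}>1/3$.

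At a wrong point, $|p_0-f_\sigma|\ge a\delta/2$. The function $p\mapsto p\,\phi(f_\sigma/p)$ is convex and has its minimum, zero, at $p=f_\sigma$. Since $\phi$ has order $\theta$, this gives $p_0\phi(f_\sigma/p_0)\ge c\delta^\theta$.

When $Z\ge0.1$, coverage therefore requires $\eta\ge c\delta^\theta s$. The two choices of $(s,\delta)$ give the two terms of $r_\theta(1/n)$.

*The band.* Take $s=1/4$ and $\delta=(\log n/n)^{2/(k+4)}$. Then $n\delta^2v\le C\log n$ and $\log R\ge c\log n$.

The likelihood factorizes over the cells, so the signs are independent given the data. Let $\Lambda_j$ be the posterior log-odds of $\sigma_j$. Bounding its mean and variance given $\sigma$ yields
$$\mathrm E|\Lambda_j|\le Ca^2n\delta^2v+Ca\sqrt{n\delta^2v}\le Ca\log n.$$
Call cell $j$ *ambiguous* if $|\Lambda_j|\le\frac12\log R$. Each sign then has posterior probability at least $1/(2\sqrt R)$. For small $a$, Markov's inequality shows that at least $R/2$ cells are ambiguous with probability at least $3/4$.

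Call cell $j$ *dominated* if $bp_0\ge f_0+a\delta|\psi_j|$ almost everywhere on it. Suppose that at least $R/2$ cells are ambiguous and fewer than $R/4$ are dominated. In at least $R/4$ ambiguous cells, one of the two signs then violates the band. The posterior probability of coverage is at most $(1-1/(2\sqrt R))^{R/4}$, which is below $1/4$ for $n\ge n_0$.

If instead at least $R/4$ cells are dominated and the procedure covers, then
$$b-1\ge\int(bp_0-f_\sigma)\ge c\,a\delta Rv\ge c'\delta.$$
The probability of covering with $b-1<c'\delta$ is thus at most $1/2$. □

### A.7 Proof of Theorem 4

(a) Let $\ell=2\log n$. By (2), $P_*\{u>\ell\}\le C/n$. The intersection of each polyhedron with $\{u\le\ell\}$ is a polytope with at most $2k+1$ facets. Up to a null set, $\{u\le\ell\}$ is therefore a union of at most $CN$ simplices on which $V$ is affine.

Let $\Delta$ be one of them, with vertices $a_0,\dots,a_k$. Let an interior point $x$ have barycentric coordinates $\lambda_0,\dots,\lambda_k$, labeled so that $\lambda_0$ is the largest. The parallelepiped
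$$Q=\Big\{\sum_{i\ge1}t_i(a_i-a_0):\ |t_i|\le\lambda_i/k\Big\}$$
satisfies $x+Q\subset\Delta$. On $\Delta$, the function $V$ is affine and varies by at most $\ell$. Hence $Q/\ell\subset M_\delta(x)$ for every $\delta$, and
$$\mu_\delta(x)\ge c\,\ell^{-k}f(x)|\Delta|\prod_{i=0}^k\lambda_i.$$

On $\{\mu_\delta\le v\}$, this gives $f\le Cv\ell^k/(|\Delta|\prod_i\lambda_i)$. The integral of this bound over the part of $\Delta$ with $\min_i\lambda_i\ge1/n$ is at most $Cv\ell^{2k}$. The rest of $\Delta$ has probability at most $C|\Delta|/n\le C\ell^k/n$. Therefore $P_*\{\mu_\delta\le v\}\le CNv\ell^{2k}$ for $v\ge1/n$.

The probability in (8) is thus at most $\min\{1,\epsilon^2/\delta_j^2\}$, where $\epsilon^2=CN\gamma\ell^{2k}$. This gives $I_1\le C\epsilon$ and $I_2\le C\epsilon^2\log n$. Now apply (9).

(b) The body $M_\delta(x)$ contains a ball of radius $c_f\sqrt\delta/(1+|x|)$. Thus $\delta^2\mu_\delta(x)\le C\gamma$ implies
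$$\delta\le C_f\left(\gamma(1+|x|)^k/f(x)\right)^{2/(k+4)}.$$
Summing inside the expectation in (8) gives
$$I_2\le C_f\gamma^{4/(k+4)}\int f(x)^{k/(k+4)}(1+|x|)^{4k/(k+4)}dx.$$
The integral is finite by (F1), and (9) completes the proof. □

### A.8 Proof of Theorem 5

The function $\delta\mapsto\mu_\delta(x)$ is nondecreasing. It is continuous because $\mu_\delta(x)/\delta^k$ is nonincreasing. Define
$$\omega=\max\{\delta\in(0,\delta_0]:\ \delta^2\mu_\delta(x)\le1/n\}.$$

(a) Put $\delta=\omega\sqrt{n\gamma}$. If $\delta\le\delta_0$, then $\omega<\delta_0$, so $\omega^2\mu_\omega(x)=1/n$ and $\delta^2\mu_\delta(x)\ge\gamma$. Lemma 2 then bounds the relative width by $C\delta$. Otherwise the relative width is at most $1\le\delta/\delta_0$.

(b) We consider alternatives $g=fe^{-a\omega h}/Z$, where $h\ge0$, $a\in(0,1)$ is a small constant, and $Z$ is the normalizing constant. For such $g$,

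$$\int f\log(f/g)\le\tfrac12a^2\omega^2\,\mathrm E_{P_*}[h^2],\qquad1-Z\le-\log Z\le a\omega\,\mathrm E_{P_*}[h].\tag{10}$$

Apply Lemma 1 with $\delta=\omega$ and $K=\{V\le V(x)+1\}$. Let
$$h_0(y)=1+\frac{V(x)+p\cdot(y-x)-V(y)}\omega,\qquad h=\max\{h_0,0\}.$$
Then $V+a\omega h$ is the maximum of two convex functions, so $g\in\mathcal F_k$.

By Lemma 1, $h_0\le C$ on $K$, and the set $S=K\cap\{h_0\ge0\}=\{\rho\ge\rho(x)/e\}$ lies in $x+CM_\omega(x)$. In particular, $f\le Cf(x)$ on $S$.

Suppose that $h_0(y)\ge0$ and $V(y)\le V(x)+j$ for an integer $j\ge1$. Then $x+(y-x)/j\in S$. Hence $y\in x+CjM_\omega(x)$, and concavity gives $h_0(y)\le Cj$. Summing over the layers of $V$ yields
$$\mathrm E_{P_*}[h+h^2]\le C\mu_\omega(x)\sum_{j\ge1}e^{-j}j^{k+2}=:C_2\,\mu_\omega(x).$$

If $C_2\mu_\omega(x)\le1/2$, then (10) bounds the KL divergence by $Ca^2/n$. Since $h(x)=1$, it also gives $\log(g(x)/f(x))\le-a\omega/2$.

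If $C_2\mu_\omega(x)>1/2$, then $\omega^2\le C/n$, and $|x|\le C$ by (2). In this case use $h(y)=|y-x|$ instead. Again (10) bounds the KL divergence by $Ca^2/n$. Since $f$ is bounded, $\log(g(x)/f(x))\ge1-Z\ge ca\omega$.

For small $a$, the laws of the sample under $f$ and $g$ are within $1/4$ in total variation. Under $f$, a valid interval therefore contains both $f(x)$ and $g(x)$ with probability at least $1/4$. Its relative width is then at least $c\,\omega$. □

### A.9 Proofs of Corollaries 1 and 2

If $P,P'\le bP_0$, then
$$P(A)-P'(A)\le bP_0(A)+bP_0(A^c)-1=b-1.$$
On $\Omega$, we have $P_*(A)\le bP_0(A)\le P_*(A)+b-1$. Taking $A=\{H>t\}$ proves Corollary 1.

For Corollary 2, choose $A$ with $P_0(A)=1/2$, and let $\epsilon=\min\{1,(\eta/C_\phi)^{1/\theta}\}$. Both LRs $1\pm\epsilon(\mathbf 1_A-\mathbf 1_{A^c})$ are feasible, so the diameter is at least $\epsilon$. The result follows from Theorem 3. □

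## References

Bárány, I., D. G. Larman. 1988. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, **35** 274-291.

Ben-Tal, A., D. den Hertog, A. De Waegenaere, B. Melenberg, G. Rennen. 2013. Robust solutions of optimization problems affected by uncertain probabilities. *Management Science*, **59** 341-357.

Bertsimas, D., V. Gupta, N. Kallus. 2018. Robust sample average approximation. *Mathematical Programming*, **171** 217-282.

Boucheron, S., O. Bousquet, G. Lugosi. 2005. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, **9** 323-375.

Brown, L. D. 1986. *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics.

Cai, T. T., M. G. Low, Y. Xia. 2013. Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics*, **41** 722-750.

Chen, X., Q. Lin, G. Xu. 2022. Distributionally robust optimization with confidence bands for probability density functions. *INFORMS Journal on Optimization*, **4**.

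Datta, P., S. Mukherjee, B. Sen. 2024. Optimal confidence bands for shape-restricted regression in multidimensions. Preprint.

Donoho, D. L. 1988. One-sided inference about functionals of a density. *Annals of Statistics*, **16** 1390-1420.

Duchi, J. C., P. W. Glynn, H. Namkoong. 2021. Statistics of robust optimization: A generalized empirical likelihood approach. *Mathematics of Operations Research*, **46** 946-969.

Dümbgen, L. 2003. Optimal confidence bands for shape-restricted curves. *Bernoulli*, **9** 423-449.

Feng, O. Y., A. Guntuboyina, A. K. H. Kim, R. J. Samworth. 2021. Adaptation in multivariate log-concave density estimation. *Annals of Statistics*, **49** 129-153.

Hengartner, N. W., P. B. Stark. 1995. Finite-sample confidence envelopes for shape-restricted densities. *Annals of Statistics*, **23** 525-550.

Hu, Z., L. J. Hong. 2015. Robust simulation of stochastic systems. Manuscript.

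Kim, A. K. H., A. Guntuboyina, R. J. Samworth. 2018. Adaptation in log-concave density estimation. *Annals of Statistics*, **46** 2279-2306.

Kim, A. K. H., R. J. Samworth. 2016. Global rates of convergence in log-concave density estimation. *Annals of Statistics*, **44** 2756-2779.

Klartag, B. 2006. On convex perturbations with a bounded isotropic constant. *Geometric and Functional Analysis*, **16** 1274-1290.

Kur, G., Y. Dagan, A. Rakhlin. 2019. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

Lam, H. 2019. Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. *Operations Research*, **67** 1090-1105.

Lovász, L., S. Vempala. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, **30** 307-358.

Robins, J., A. van der Vaart. 2006. Adaptive nonparametric confidence sets. *Annals of Statistics*, **34** 229-253.

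Walther, G., A. Ali, X. Shen, S. Boyd. 2022. Confidence bands for a log-concave density. *Journal of Computational and Graphical Statistics*, **31** 1426-1438.

Wilkie, A. J. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, **9** 1051-1094.
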